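\documentclass[preprint,amsmath,amssymb]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Dimension and accuracy multiply in the width of one-hidden-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A one-hidden-layer network with the rectified linear unit (ReLU) needs many units for two reasons: the target varies in many directions, and it is curved along each of them.
We prove that the two costs multiply.
For Gaussian inputs, a network with $n$ units that approximates a polynomial of degree $m$ within $\varepsilon$ contains, for every $\delta\ge\varepsilon$, a set of $O(n\sqrt{m\varepsilon/\delta})$ directions along which a continuum network approximates the polynomial within $\delta$.
The constant is absolute, the weights are unrestricted, and the result extends to smooth targets.
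This determines the best error for several families of targets, up to factors that depend on neither the width $n$ nor the dimension $d$.
The error is $\min\{1,(d^{m-1}/n)^2\}$ for the worst normalized polynomial of degree $m$.
For the Gaussian bump $e^{-|x|^2/d}$, it is $d^{3K/2}n^{-2}+d^{-(K+1)/2}$ when $d^K\le n\le d^{K+1}$.
The proof selects units by comparing their biases with the eigenvalues of correlated random Hermitian matrices.
\end{abstract}

\maketitle

\section*{Introduction}

Function approximation is among the oldest uses of artificial neural networks.
One hidden layer is enough to approximate any continuous function on a compact set~\cite{Cy,P}, so the practical question is how many units are required.
The answer depends on the number $d$ of variables and on the accuracy $\varepsilon$.

Lower bounds have mostly followed one of two routes.
The first regards a unit as an arbitrary function of one linear form.
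It yields the bounds of Maiorov~\cite{Ma} and the exponential bound of Eldan and Shamir~\cite{ES}; see also~\cite{SES}.
For a polynomial target, such bounds stop growing as $\varepsilon\to0$, because a polynomial is a finite sum of functions of linear forms.
The second route restricts a ReLU network to lines and counts its break points.
It shows that a curved target needs at least $c\,\varepsilon^{-1/2}$ units~\cite{Y,SS,PV}, as for splines in one variable~\cite{BS}, but it examines one direction at a time.
In a fixed dimension, Siegel and Xu attained this order, up to a logarithm, for very smooth targets~\cite{SX}, and Liu, Mao and Xu obtained stronger lower bounds for quasi-uniformly placed hidden parameters~\cite{LMX}.
For large $d$, precise errors are known when the hidden parameters are drawn at random and frozen~\cite{GMMM}.
With free parameters, the joint dependence on $d$ and $\varepsilon$ has, to our knowledge, not been determined even for cubic polynomials.

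Inoue, Futamura and Ninomiya proposed to explain the growth in the number of units by continuum networks whose parameters depend on one real variable~\cite{IFN}.
They argued that no such network represents $xy$.
Their calculation treats the case in which one hyperplane of the family passes through each point, and shows that the Hessian then has rank at most one.
If several hyperplanes may pass, $xy$ is represented, since $4xy=(x+y)^2-(x-y)^2$.
The question that remains is quantitative.
If every continuum network for a target needs many families of hyperplanes, how wide must an ordinary network be?

We answer this question for families of parallel hyperplanes and Gaussian inputs.
If $r$ families do not suffice for accuracy $\delta$, then a polynomial of degree $m$ requires at least $c\,r\sqrt{\delta/(m\varepsilon)}$ units for accuracy $\varepsilon<\delta$, where $c$ is absolute (Theorem~\ref{thm:main}).
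Thus, the bounds given by the two routes can be multiplied.
The product is sharp for inner products, for the worst polynomial of a given degree, for all radial polynomials, and for a Gaussian bump (Theorems~\ref{thm:poly} and~\ref{thm:radial}).

\section*{Materials and methods}

The input $x$ is a standard Gaussian vector in $\R^d$, and $\|f\|^2=\Ex f(x)^2$.
With $\phi(t)=\max\{t,0\}$, a network with $n$ units is a function
\begin{equation}
\label{eq:nn}
F(x)=\ell(x)+\sum_{j=1}^n b_j\,\phi(a_j\cdot x-\xi_j),\qquad |a_j|=1,
\end{equation}
where $\ell$ is affine and $b_j,\xi_j$ are arbitrary real numbers.
The normalization of $a_j$ loses nothing, and $\ell$ could be supplied by two more units and an output bias.
We write $E_n(f)$ for the infimum of $\|f-F\|$ over these networks.

As in~\cite{IFN}, Taylor's formula represents a smooth function of one variable by a continuum of units:
\begin{equation}
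\label{eq:taylor}
p(t)=p(0)+p'(0)t+\int_{\R}p''(\xi)\,\phi_\xi(t)\,d\xi,
\end{equation}
where $\phi_\xi(t)=\phi(t-\xi)$ for $\xi>0$ and $\phi_\xi(t)=\phi(\xi-t)$ for $\xi<0$.
We therefore call
\begin{equation}
\label{eq:cnn}
G(x)=\ell(x)+\sum_{1\le j\le r}p_j(a_j\cdot x),\qquad |a_j|=1,
\end{equation}
a continuum network with at most $r$ directions.
For real $r>0$, let $R_r(f)$ be the infimum of $\|f-G\|$, where we allow all square-integrable profiles $p_j$.
If $r<1$, this is the distance from $f$ to the affine functions.
Clearly $R_n(f)\le E_n(f)$.

We use the following standard facts on Hermite expansions~\cite{J}.
On a Euclidean space with the standard Gaussian measure, the $k$th chaos consists of the polynomials of degree at most $k$ that are orthogonal to all polynomials of lower degree.
Suppose that $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, and that $P,Q$ belong to the $k$th and $l$th chaos.
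Mehler's formula states that
\begin{equation}
\label{eq:mehler}
\Ex[P(Z)Q(Z')]=\delta_{kl}\,\varrho^k\,\Ex[P(Z)Q(Z)].
\end{equation}
Let $\omega$ be the standard Gaussian density on $\R$, and let $H_k$ be the orthonormal Hermite polynomials.
They satisfy $H_k'=\sqrt k\,H_{k-1}$, $(H_k\omega)'=-\sqrt{k+1}\,H_{k+1}\omega$, and $H_k''-tH_k'=-kH_k$.

We denote by $f_k$ the projection of $f$ onto the $k$th chaos, and put $f_{\le m}=\sum_{k\le m}f_k$.
The correspondence $H_k(a\cdot x)\mapsto a^{\otimes k}$, $|a|=1$, extends to an isometry from the $k$th chaos onto the symmetric $k$-tensors with the Frobenius norm.
The image of $f_k$ is called the $k$th tensor of $f$.
Each tensor of the function in Eq~(\ref{eq:cnn}) is a linear combination of at most $r$ powers $a_j^{\otimes k}$, a fact widely used in learning theory~\cite{MM}.
We measure the departure of $f$ from a polynomial of degree $m$ by
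\[
\tau_m(f)=\Big(\sum_{k>m}k(k-1)\|f_k\|^2\Big)^{1/2},
\]
which is the norm of the Hessian of $f-f_{\le m}$.
Constants such as $C_k$ and $c_k$ are positive and depend only on their subscripts.

We need three constructions in one variable.
The first discretizes Eq~(\ref{eq:taylor}) without bias, by stratified sampling in the manner of Makovoz~\cite{Mk}.
Let $p=H_k$ with $k\ge2$, and let $q\ge2$ be an integer.
Divide $\R$ at the points $\tan(\pi i/2q)$, $|i|<q$.
The largest of these is $L\ge q/2$.
On each bounded interval $I$ of the division, $1+t^2$ varies by a factor of at most $4$, and hence $|I|\le2\pi(1+t^2)/q$ for $t\in I$.

For $\xi\in I$, let $\bar\phi_\xi$ be the convex combination, with barycenter $\xi$, of the two units at the ends of $I$, both facing in the same direction as $\phi_\xi$.
The difference $\phi_\xi-\bar\phi_\xi$ vanishes outside $I$ and is bounded by $|I|$.
Choose $\xi_I$ uniformly in $I$, and replace the integral over $I$ in Eq~(\ref{eq:taylor}) by
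\[
\int_Ip''(\xi)\bar\phi_\xi\,d\xi+|I|\,p''(\xi_I)\,(\phi_{\xi_I}-\bar\phi_{\xi_I}).
\]
This uses three units and has the correct mean.
Its error vanishes outside $I$, and on $I$ it is at most $2|I|^2\max_I|p''|\le C_kq^{-2}(1+t^2)^k$.

Replace the integral over $[L,\infty)$ by the single unit $e^{\xi-L}p''(\xi)\phi_\xi$, where $\xi-L$ is a standard exponential variable.
The mean is again correct.
Since $\|\phi_\xi\|^2\le e^{-\xi^2/2}$, the mean squared error is at most
\[
\int_L^\infty e^{\xi-L}p''(\xi)^2e^{-\xi^2/2}\,d\xi\le C_kq^{-4}.
\]
The interval $(-\infty,-L]$ is treated in the same way.
We obtain a random network $S$ with at most $6q$ units such that $\Ex S=H_k$ and $\Ex\|S-H_k\|^2\le C_kq^{-4}$.

If independent copies of $S$ are used in $r$ directions, their variances add.
Taking $q=\lfloor n/6r\rfloor$, we conclude that for any unit vectors $a_j$ and real numbers $\beta_j$,
\begin{equation}
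\label{eq:upper}
E_n\Big(\sum_{j=1}^r\beta_jH_k(a_j\cdot x)\Big)\le C_k\Big(\frac rn\Big)^2\Big(\sum_{j=1}^r\beta_j^2\Big)^{1/2}
\qquad(n\ge12r).
\end{equation}

The second construction smooths a unit by a multiplier on its Hermite coefficients, while keeping its second derivative in a short interval.
It rests on the finite speed of waves, a device due to Cheeger, Gromov and Taylor~\cite{CGT}.
Write $\phi(t-\xi)=\sum_k\hat\phi_k(\xi)H_k(t)$ and $s_k=\sqrt{(k+1)(k+2)}$.
Two integrations by parts give $s_k\hat\phi_{k+2}(\xi)=H_k(\xi)\omega(\xi)$.
For $\rho>0$, set
\[
\theta_k=\int_{-1}^1(1-|y|)\cos(\rho y\sqrt k)\,dy.
\]
Then $\theta_0=1$, and $\theta_k=2(1-\cos(\rho\sqrt k))/(\rho^2k)$ for $k\ge1$.
Because $s_k\le\sqrt6\,k$ for $k\ge1$, we have
\begin{equation}
\label{eq:theta}
\max\Big\{0,\,1-\frac{\rho^2k}{12}\Big\}\le\theta_k\le1\quad(k\ge0),\qquad
\theta_ks_k\le\frac{10}{\rho^2}\quad(k\ge1).
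\end{equation}
Therefore, the series
\begin{equation}
\label{eq:g}
g_\xi=\sum_{k\ge0}\theta_ks_k\,\hat\phi_{k+2}(\xi)\,H_k
\end{equation}
converges in $L^2(\omega\,dt)$.

Let $\psi=\sum_k\hat\psi_kH_k$ be smooth, with compact support disjoint from $[\xi-\rho,\xi+\rho]$.
Its coefficients decrease faster than any power of $k$.
Hence $U(s,t)=\sum_k\cos(s\sqrt k)\hat\psi_kH_k(t)$ is a smooth solution of
\[
U_{ss}=U_{tt}-tU_t,\qquad U(0,\cdot)=\psi,\qquad U_s(0,\cdot)=0.
\]
The identity $\partial_s[(U_s^2+U_t^2)\omega]=2\partial_t[U_sU_t\omega]$ shows that the energy
\[
\int_{\xi-\rho+s}^{\xi+\rho-s}(U_s^2+U_t^2)\,\omega\,dt
\]
does not increase for $0\le s\le\rho$.
It vanishes at $s=0$, so $U(s,\xi)=0$ for $|s|\le\rho$.
It follows that
\[
\int g_\xi\psi\,\omega\,dt=\omega(\xi)\sum_k\theta_k\hat\psi_kH_k(\xi)
=\omega(\xi)\int_{-1}^1(1-|y|)\,U(\rho y,\xi)\,dy=0.
\]
Thus, after a change on a null set,
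\begin{equation}
\label{eq:support}
g_\xi(t)=0\qquad\text{for }|t-\xi|>\rho.
\end{equation}

The third construction is interpolation at the eigenvalues of a random matrix.
Let $X$ be a standard Gaussian vector in the real space of $N\times N$ Hermitian matrices with the inner product $\mathrm{tr}(AB)$.
Its eigenvalues $\lambda_1,\dots,\lambda_N$, listed in random order, have the density
\[
\frac1{N!}\,D(\lambda)^2\prod_{l=1}^N\omega(\lambda_l),\qquad
D(\lambda)=\det\big[H_i(\lambda_l)\big]_{0\le i<N,\ 1\le l\le N},
\]
and their mean density on $\R$ is $\omega\sum_{i<N}H_i^2$~\cite{AGZ}.

The value of this mean density at $t$ is the maximum of $u(t)^2$ over $u=p\sqrt\omega$ with $\deg p<N$ and $\|p\|=1$.
For such $u$,
\[
\int\Big(u'^2+\frac{t^2u^2}4\Big)dt=\|p'\|^2+\frac12\le N,
\qquad u(t)^2\le\int|uu'|\le\sqrt N.
\]
Hence, for every $\xi$,
\begin{equation}
\label{eq:hit}
\Pr\{X\text{ has an eigenvalue in }[\xi-\rho,\xi+\rho]\}\le2\rho\sqrt N.
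\end{equation}

For $g\in L^2(\omega\,dt)$, let $\sum_{i<N}\alpha_i(g;X)H_i$ be the polynomial that interpolates $g$ at the eigenvalues of $X$.
This is the random interpolation of Ermakov and Zolotukhin~\cite{EZ,GBV}.
By Cramer's rule, $\alpha_i(g;X)=D_i[g](\lambda)/D(\lambda)$, where $D_i[g]$ is obtained from $D$ by replacing $H_i$ with $g$.
Andr\'eief's identity shows that $\Ex\,\alpha_i(g;X)^2$ is the Gram determinant of $g$ and the $H_l$ with $l<N$, $l\ne i$.
It is therefore at most $\|g\|^2$, and it equals $1$ if $g=H_k$ with $k\ge N$.
Put $P_{ik}(X)=\alpha_i(H_k;X)$ for $i<N\le k$.
Interpolation reproduces $H_0,\dots,H_{N-1}$, so for $g=\sum_k\hat g_kH_k$ we have, in mean square,
\begin{equation}
\label{eq:alpha}
\alpha_i(g;X)=\hat g_i+\sum_{k\ge N}\hat g_k\,P_{ik}(X).
\end{equation}

The $P_{ik}$ are generalized Hermite polynomials~\cite{BF}.
We check that $P_{ik}$ lies in the chaos of order $k-i$ in the entries of $X$.
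The determinant $D$ is a multiple of the Vandermonde determinant, and $D_i[H_k]$ is antisymmetric.
Their quotient is thus a symmetric polynomial of degree $k-i$ in $\lambda$, and so a polynomial of that degree in $X$.
Let $Q(X)$ be a polynomial of lower degree.
Averaging $Q$ over unitary conjugations leaves $\Ex[P_{ik}Q]$ unchanged, and turns $Q$ into a symmetric polynomial $Q_0(\lambda)$ of degree less than $k-i$.
Then
\[
\Ex[P_{ik}Q]=\frac1{N!}\int D_i[H_k](\lambda)\,Q_0(\lambda)D(\lambda)\prod_l\omega(\lambda_l)\,d\lambda=0,
\]
because $D_i[H_k]$ is a combination of products of Hermite polynomials of total degree $\binom N2+k-i$, which exceeds the degree of $Q_0D$.

Finally, take independent copies $X_1,\dots,X_d$ of $X$.
For a unit vector $a$ with coordinates $a^{(l)}$, put $X(a)=\sum_la^{(l)}X_l$.
Each $X(a)$ has the law of $X$, and the cross-covariance of $X(a)$ and $X(a')$ is $(a\cdot a')I$.
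Eq~(\ref{eq:mehler}) now gives
\begin{equation}
\label{eq:cov}
\Ex\big[P_{ik}(X(a))\,P_{il}(X(a'))\big]=\delta_{kl}\,(a\cdot a')^{k-i}\qquad(i<N\le k,l).
\end{equation}

\section*{Results and Discussion}

We first show that an accurate network contains a continuum network with far fewer directions than it has units.

\begin{theorem}
\label{thm:main}
Let $d,n\ge1$, $m\ge2$, and $0<r\le n$.
Let $f$ be square integrable with $\tau_m(f)<\infty$, and let $F$ be any network of the form of Eq~(\ref{eq:nn}).
There are a set $A\subset\{1,\dots,n\}$ with at most $r$ elements, polynomials $p_j$ of degree at most $m$, and an affine function $\ell_0$ such that
\[
\Big\|f-\ell_0-\sum_{j\in A}p_j(a_j\cdot x)\Big\|\le250\,m\Big(\frac nr\Big)^2\|f-F\|+2\tau_m(f).
\]
In particular,
\begin{equation}
\label{eq:lower}
E_n(f)\ge\frac1{250\,m}\Big(\frac rn\Big)^2\big(R_r(f)-2\tau_m(f)\big).
\end{equation}
\end{theorem}

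\begin{proof}
Set $N=m-1$, $\rho=r/(4n\sqrt N)$, and $\varepsilon=\|f-F\|$.
Let $A$ consist of those $j$ for which $X(a_j)$ has an eigenvalue within $\rho$ of the bias $\xi_j$.
By Eq~(\ref{eq:hit}),
\begin{equation}
\label{eq:size}
\Ex|A|\le2\rho\sqrt N\,n=r/2.
\end{equation}
Define the random function
\[
G(x)=F_{\le1}(x)+\sum_{j=1}^nb_j\sum_{i<N}\frac{\alpha_i(g_{\xi_j};X(a_j))}{\theta_is_i}\,H_{i+2}(a_j\cdot x).
\]
Here $\theta_i\ge11/12$ by Eq~(\ref{eq:theta}), since $\rho^2N\le1$.
If $j\notin A$, then $g_{\xi_j}$ vanishes at every interpolation node by Eq~(\ref{eq:support}), and the $j$th term is zero.
Hence $G$ has the required form.

We insert Eq~(\ref{eq:g}) into Eq~(\ref{eq:alpha}).
The nonrandom terms reproduce
\[
F_{i+2}=\sum_jb_j\hat\phi_{i+2}(\xi_j)H_{i+2}(a_j\cdot x),\qquad 0\le i<N.
\]
Therefore,
\[
G-F_{\le m}=\sum_{i<N}\sum_{k\ge N}\frac{\theta_ks_k}{\theta_is_i}\,V_{ik},\qquad
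V_{ik}=\sum_{j=1}^nb_j\hat\phi_{k+2}(\xi_j)\,P_{ik}(X(a_j))\,H_{i+2}(a_j\cdot x).
\]
Terms with different $i$ are orthogonal in $x$.
Terms with the same $i$ and different $k$ are orthogonal in $X_1,\dots,X_d$ by Eq~(\ref{eq:cov}).
Moreover, Eqs~(\ref{eq:mehler}) and~(\ref{eq:cov}) give
\[
\Ex\|V_{ik}\|^2=\sum_{j,j'}b_jb_{j'}\hat\phi_{k+2}(\xi_j)\hat\phi_{k+2}(\xi_{j'})\,(a_j\cdot a_{j'})^{k-i}(a_j\cdot a_{j'})^{i+2}=\|F_{k+2}\|^2.
\]
We arrive at the identity
\begin{equation}
\label{eq:identity}
\Ex\|G-F_{\le m}\|^2=\Big(\sum_{i<N}\frac1{\theta_i^2s_i^2}\Big)\sum_{k\ge N}\theta_k^2s_k^2\,\|F_{k+2}\|^2.
\end{equation}

Since $\sum_{i\ge0}s_i^{-2}=1$, the first factor is at most $(12/11)^2$.
In the second factor we write $F=(F-f)+f$.
We use $\theta_ks_k\le10\rho^{-2}=160N(n/r)^2$ for $F-f$, and $\theta_k\le1$ for $f$.
This yields
\[
\big(\Ex\|G-F_{\le m}\|^2\big)^{1/2}\le\frac{12}{11}\Big(160N\Big(\frac nr\Big)^2\varepsilon+\tau_m(f)\Big).
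\]
A nonnegative random variable exceeds twice its mean with probability less than $1/2$.
In view of Eq~(\ref{eq:size}), some realization therefore satisfies both $|A|\le r$ and
\[
\|G-F_{\le m}\|\le248N(n/r)^2\varepsilon+1.55\,\tau_m(f).
\]
Adding $\|f-F_{\le m}\|\le\varepsilon+\|f-f_{\le m}\|\le\varepsilon+\tau_m(f)/\sqrt6$ completes the proof.
\end{proof}

The right side of Eq~(\ref{eq:identity}) depends only on the function $F$, so every cancellation among large weights is preserved.
This is why no bound on the weights is needed.
For $m=2$, the matrices are scalars, and $G$ is given by the Hessian of the smoothed network at a random point.
The rank of that Hessian is at most the number of nearby hyperplanes, which is a robust form of the observation in~\cite{IFN}.
For $m>2$, taking $m$ derivatives at a random point would cost $\rho^{-m}$.
Interpolating the second derivative at $m-1$ eigenvalues recovers the same information at the cost $\rho^{-2}$.

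If $f$ is a polynomial of degree $m$ with $R_r(f)\ge\delta$, then a network with error $\varepsilon<\delta$ has $n>r$ units.
Eq~(\ref{eq:lower}) applies with $\tau_m(f)=0$, and gives the bound announced in the Introduction:
\[
n\ge r\sqrt{\frac{\delta}{250\,m\,\varepsilon}}.
\]

Next, we show that this bound is sharp.
The notation $A\asymp_mB$ means that $c_mB\le A\le C_mB$; the constants never depend on $d$ or $n$.

\begin{theorem}
\label{thm:poly}
Let $m\ge2$ and $d,n\ge1$.
\begin{enumerate}
\item[(i)]
Let $v_1,\dots,v_M$ be unit vectors such that the matrix $\big((v_i\cdot v_j)^{\lfloor m/2\rfloor}\big)$ has its eigenvalues in $[1/2,2]$.
For any choice of signs, $f=M^{-1/2}\sum_j\pm H_m(v_j\cdot x)$ satisfies
\[
E_n(f)\asymp_m\min\{1,(M/n)^2\}.
\]
\item[(ii)]
As $f$ ranges over the polynomials of degree at most $m$ with $\|f\|\le1$,
\[
\sup_fE_n(f)\asymp_m\min\{1,(d^{m-1}/n)^2\}.
\]
\end{enumerate}
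\end{theorem}

\begin{proof}
For case (i), the Schur product theorem shows that the matrices $((v_i\cdot v_j)^k)$ have their eigenvalues in $[1/2,2]$ for all $k\ge\lfloor m/2\rfloor$.
In particular, $\|f\|\le\sqrt2$, and together with Eq~(\ref{eq:upper}) this gives the upper bound.

Regard the $m$th tensor of $f$ as the matrix
\[
M^{-1/2}\sum_j\pm\,v_j^{\otimes\lfloor m/2\rfloor}\big(v_j^{\otimes\lceil m/2\rceil}\big)^{T}.
\]
It has $M$ singular values that are at least $M^{-1/2}/2$.
The corresponding matrix of a continuum network with $r$ directions has rank at most $r$.
By the Eckart--Young theorem, $R_r(f)\ge8^{-1/2}$ for $r\le M/2$.
The lower bound follows from Eq~(\ref{eq:lower}) with $r=\min\{n,M/2\}$.

For case (ii), let $T$ be the $k$th tensor of $f$, where $2\le k\le m$.
With the coordinate vectors $e_1,\dots,e_d$, we write
\[
T=\sum_{\iota\in\{1,\dots,d\}^{k-1}}t_\iota\,\mathrm{sym}(e_{\iota_1}\otimes\cdots\otimes e_{\iota_{k-1}}\otimes u_\iota),
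\qquad|u_\iota|=1,\quad\sum_\iota t_\iota^2=\|f_k\|^2.
\]
Applying the polarization identity
\[
\mathrm{sym}(u_1\otimes\cdots\otimes u_k)=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,(\sigma_1u_1+\cdots+\sigma_ku_k)^{\otimes k}
\]
to each term, we obtain $f_k=\sum_j\beta_jH_k(a_j\cdot x)$ with at most $2^kd^{k-1}$ terms and $\sum_j\beta_j^2\le C_k$.
For $n\ge C_md^{m-1}$, we assign $\lfloor n/m\rfloor$ units to each $k$ and use Eq~(\ref{eq:upper}).
For smaller $n$, we use $E_n(f)\le1$.
This proves the upper bound.

For the lower bound, we find a polynomial that needs many directions by counting sign patterns, as Maiorov did~\cite{Ma}.
Warren's theorem states that $B$ real polynomials of degree at most $m+1$ in $q\le B$ variables take at most $(4e(m+1)B/q)^q$ sign patterns in $\{\pm1\}^B$~\cite{W}.
This number is less than $e^{B/8}$ whenever $q\le c_mB$, for a suitable $c_m$.

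Let $Q_1,\dots,Q_B$ be an orthonormal basis of the $m$th chaos, so that $B=\binom{d+m-1}m$.
The coordinates of $\sum_{j\le r}\beta_jH_m(a_j\cdot x)$ in this basis are those of the tensor $\sum_{j\le r}\beta_ja_j^{\otimes m}$.
They are nonzero polynomials of degree $m+1$ in $q=r(d+1)$ variables, where we now let the $a_j$ range over $\R^d$.
Put $r_0=\lfloor c_mB/(d+1)\rfloor$, and suppose first that $r_0\ge1$.
By Hoeffding's inequality, a random sign vector is within Hamming distance $B/4$ of a given pattern with probability at most $e^{-B/8}$.
Hence some $\sigma\in\{\pm1\}^B$ differs in more than $B/4$ places from every pattern that occurs for $r=r_0$.

The function $f=B^{-1/2}\sum_i\sigma_iQ_i$ then satisfies $\|f\|=1$ and $R_{r_0}(f)\ge1/2$.
Indeed, the distance is at least $1/2$ when no coordinate of the approximant vanishes, and the general case follows by continuity.
If $r_0=0$, then $d\le C_m$; in this case we take $f=H_m(x_1)$ and redefine $r_0=1/2$.
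In both cases $r_0\asymp_md^{m-1}$, and Eq~(\ref{eq:lower}) with $r=\min\{n,r_0\}$ completes the proof.
\end{proof}

Case (i) covers the example of~\cite{IFN} in every dimension.
Since
\[
\sqrt2\,xy=H_2\Big(\frac{x+y}{\sqrt2}\Big)-H_2\Big(\frac{x-y}{\sqrt2}\Big),
\]
the normalized inner product $s^{-1/2}\sum_{i\le s}x_iy_i$ has the stated form with $m=2$ and $M=2s$.
For $\varepsilon$ below an absolute constant, the number of units that it requires is thus $s/\sqrt\varepsilon$, up to absolute factors.
By case (ii), the number is $d^{m-1}/\sqrt\varepsilon$ for the worst polynomial of degree $m$ when $\varepsilon\le c_m$.

We now turn to radial targets.
They include a Gaussian bump of the kind used in the two-variable experiment of~\cite{IFN}.

\begin{theorem}
\label{thm:radial}
Let $K,d,n\ge1$.
\begin{enumerate}
\item[(i)]
Every radial polynomial $f$ of degree at most $2K$ satisfies
\[
E_n(f)\asymp_K\max_{1\le k\le K}\|f_{2k}\|\min\{1,(d^k/n)^2\}.
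\]
\item[(ii)]
If $f(x)=e^{-|x|^2/d}$ and $d^K\le n\le d^{K+1}$, then
\[
E_n(f)\asymp_K\frac{d^{3K/2}}{n^2}+d^{-(K+1)/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be any square-integrable radial function.
Its odd components vanish.
Its $2k$th tensor is invariant under orthogonal maps, and is therefore a multiple of $S_k=\Ex Z^{\otimes2k}$, where $Z$ is a standard Gaussian vector.
We have $\langle S_k,x^{\otimes2k}\rangle=(2k-1)!!\,|x|^{2k}$ and
\[
\|S_k\|^2=(2k-1)!!\;d(d+2)\cdots(d+2k-2)\asymp_kd^k.
\]

Regard $S_k$ as a matrix on the symmetric $k$-tensors, which form a space of dimension at least $d^k/k!$.
For such a tensor $T$, projection onto the $k$th chaos gives
\[
\langle T,S_kT\rangle=\Ex\langle T,Z^{\otimes k}\rangle^2\ge k!\,\|T\|^2.
\]
Thus, all eigenvalues of $S_k$ are at least $k!$, and the Eckart--Young theorem yields
\begin{equation}
\label{eq:radlow}
R_r(f)\ge c_k\|f_{2k}\|\qquad\text{for }r\le d^k/(2\,k!).
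\end{equation}

In the other direction, we decompose $S_k$ by means of limited independence, an idea used for cubature by Kuperberg~\cite{K}.
For every $B$, there is a uniform probability space with at most $C_kB^k$ points that carries $B$ unbiased signs, any $2k$ of which are independent~\cite{ABI}.
We take $B=kd$ and denote the signs by $\sigma_{il}$, where $i\le d$ and $l\le k$.
By repeating points, we may assume that the space has at least $d^k$ of them.
For $y\in\R^k$, let $v(y)\in\R^d$ have the coordinates $\sum_ly_l\sigma_{il}$.

The $2k$th moment of $v(y)\cdot x$ is the same as for fully independent signs.
It is therefore $(2k)!$ times the coefficient of $z^{2k}$ in
\[
\prod_{i,l}\cosh(zx_iy_l)=\exp\sum_{j\ge1}\kappa_jz^{2j}\pi_j(x)\pi_j(y),
\]
where $\pi_j(x)=\sum_ix_i^{2j}$ and $\log\cosh z=\sum_j\kappa_jz^{2j}$.
Consequently,
\begin{equation}
\label{eq:moment}
\Ex\,(v(y)\cdot x)^{2k}=\sum_\mu\gamma_\mu\,\pi_\mu(y)\,\pi_\mu(x).
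\end{equation}
Here $\mu$ runs over the partitions of $k$, $\pi_\mu=\prod_j\pi_{\mu_j}$, the numbers $\gamma_\mu$ do not depend on $d$, and $\gamma_{(1,\dots,1)}\ne0$.

The functions $\pi_\mu(y)$ are linearly independent on $\R^k$.
Hence a finite linear combination of instances of Eq~(\ref{eq:moment}), with points $y$ and coefficients depending only on $k$, equals $\pi_1(x)^k=|x|^{2k}$.
For these $y$, we have $|v(y)|^{2k}\le C_kd^k$, while each sample point has probability at most $d^{-k}$.
It follows that $S_k=\sum_j\beta_ja_j^{\otimes2k}$ with at most $C_kd^k$ unit vectors $a_j$ and with $|\beta_j|\le C_k$.
In particular, $\sum_j\beta_j^2\le C_k\|S_k\|^2$.
Eq~(\ref{eq:upper}) and the trivial bound $E_n(f_{2k})\le\|f_{2k}\|$ give
\begin{equation}
\label{eq:radup}
E_n(f_{2k})\le C_k\|f_{2k}\|\min\{1,(d^k/n)^2\}.
\end{equation}

For case (i), the upper bound follows from Eq~(\ref{eq:radup}) by assigning $\lfloor n/K\rfloor$ units to each component; it is trivial if $n<K$.
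The lower bound follows from Eqs~(\ref{eq:lower}) and~(\ref{eq:radlow}) with $m=2K$ and $r=\min\{n,d^k/(2\,k!)\}$.

For case (ii), Eq~(\ref{eq:mehler}) and a Gaussian integral give
\[
\sum_k\varrho^{2k}\|f_{2k}\|^2=\Big[\Big(1+\frac2d\Big)^2-\frac{4\varrho^2}{d^2}\Big]^{-d/2}.
\]
Hence $\|f_0\|^2=(1+2/d)^{-d}\in[e^{-2},1]$, and
\begin{equation}
\label{eq:ratio}
\frac{\|f_{2k+2}\|^2}{\|f_{2k}\|^2}=\frac{d/2+k}{k+1}\cdot\frac4{(d+2)^2}\le\frac2{d+2}\le\frac23.
\end{equation}
Thus, $\|f_{2k}\|\asymp_kd^{-k/2}$ and $\|f-f_{\le2K}\|\le C_Kd^{-(K+1)/2}$.
Applying case (i) to $f_{\le2K}$ gives the upper bound.

By Eq~(\ref{eq:ratio}), we can choose $m$, depending only on $K$, such that $2\tau_m(f)\le\frac12c_k\|f_{2k}\|$ for $k=K$ and $k=K+1$, with $c_k$ as in Eq~(\ref{eq:radlow}).
For these two values of $k$, Eq~(\ref{eq:lower}) with $r=\min\{n,d^k/(2\,k!)\}$ gives
\[
E_n(f)\ge c_K\,d^{-k/2}\min\{1,(d^k/n)^2\}.
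\]
When $d^K\le n\le d^{K+1}$, these are the two terms in the statement.
\end{proof}

The optimal error for the bump therefore descends in steps.
Starting from $n=d^K$, it decreases like $n^{-2}$ until $n=d^{K+1/4}$, as further units refine the existing directions.
It then stays within a constant factor of $d^{-(K+1)/2}$ until $n$ is of order $d^{K+1}$, when enough directions become available for the next Hermite component.
Staircases were found in~\cite{GMMM} for frozen random hidden parameters.
The present one holds for the best network, and both its plateaus and its slopes are determined.

\section*{Conclusions}

We have shown that the number of directions required by a continuum network and the number of break points required in one variable enter the lower bound on the width of a ReLU network as a product.
Theorem~\ref{thm:main} holds for every width and dimension, with absolute constants and arbitrary weights.
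It gives a quantitative form to the suggestion in~\cite{IFN} that an obstruction to continuum representations forces a large number of units.
It also says something about the parameters of any accurate network for a polynomial or nearly polynomial target: a small fraction of its directions already supports a coarser approximation, and these can be selected without looking at the output weights.

The proof relies on Gaussian inputs and on the mean squared error.
Our matching upper bounds require decompositions whose coefficients are controlled in $\ell^2$, so we do not claim that Eq~(\ref{eq:lower}) can be reversed for every target.
It remains open to characterize the error for an arbitrary polynomial, and to obtain a version of Theorem~\ref{thm:main} for other input distributions.

\begin{thebibliography}{30}

\bibitem{Cy}
Cybenko G.
Approximation by superpositions of a sigmoidal function.
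Math. Control Signals Syst. 1989;2(4):303--314.

\bibitem{P}
Pinkus A.
Approximation theory of the MLP model in neural networks.
Acta Numer. 1999;8:143--195.

\bibitem{Ma}
Maiorov VE.
On best approximation by ridge functions.
J. Approx. Theory 1999;99:68--94.

\bibitem{ES}
Eldan R, Shamir O.
The power of depth for feedforward neural networks.
Conference on Learning Theory 2016, PMLR 49:907--940.

\bibitem{SES}
Safran I, Eldan R, Shamir O.
Depth separations in neural networks: What is actually being separated?
Conference on Learning Theory 2019, PMLR 99.

\bibitem{Y}
Yarotsky D.
Error bounds for approximations with deep ReLU networks.
Neural Netw. 2017;94:103--114.

\bibitem{SS}
Safran I, Shamir O.
Depth-width tradeoffs in approximating natural functions with neural networks.
International Conference on Machine Learning 2017, PMLR 70.

\bibitem{PV}
Petersen P, Voigtlaender F.
Optimal approximation of piecewise smooth functions using deep ReLU neural networks.
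Neural Netw. 2018;108:296--330.

\bibitem{BS}
Barrow DL, Smith PW.
Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots.
Quart. Appl. Math. 1978;36:293--304.

\bibitem{SX}
Siegel JW, Xu J.
High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions.
Appl. Comput. Harmon. Anal. 2022;58:1--26.

\bibitem{LMX}
Liu Y, Mao T, Xu J.
Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains.
2026, arXiv:2611.13952.

\bibitem{GMMM}
Ghorbani B, Mei S, Misiakiewicz T, Montanari A.
Linearized two-layers neural networks in high dimension.
Ann. Statist. 2021;49(2):1029--1054.

\bibitem{IFN}
Inoue M, Futamura M, Ninomiya H.
No one-hidden-layer neural network can represent multivariable functions.
arXiv preprint, June 2020.

\bibitem{J}
Janson S.
Gaussian Hilbert Spaces.
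Cambridge University Press; 1997.

\bibitem{MM}
Mondelli M, Montanari A.
On the connection between learning two-layer neural networks and tensor decomposition.
International Conference on Artificial Intelligence and Statistics 2019, PMLR 89.

\bibitem{Mk}
Makovoz Y.
Random approximants and neural networks.
J. Approx. Theory 1996;85:98--109.

\bibitem{CGT}
Cheeger J, Gromov M, Taylor M.
Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds.
J. Differential Geom. 1982;17:15--53.

\bibitem{AGZ}
Anderson GW, Guionnet A, Zeitouni O.
An Introduction to Random Matrices.
Cambridge University Press; 2010.

\bibitem{EZ}
Ermakov SM, Zolotukhin VG.
Polynomial approximations and the Monte-Carlo method.
Theory Probab. Appl. 1960;5:428--431.

\bibitem{GBV}
Gautier G, Bardenet R, Valko M.
On two ways to use determinantal point processes for Monte Carlo integration.
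Advances in Neural Information Processing Systems 32; 2019.

\bibitem{BF}
Baker TH, Forrester PJ.
The Calogero--Sutherland model and generalized classical polynomials.
Comm. Math. Phys. 1997;188:175--216.

\bibitem{W}
Warren HE.
Lower bounds for approximation by nonlinear manifolds.
Trans. Amer. Math. Soc. 1968;133:167--178.

\bibitem{K}
Kuperberg G.
Numerical cubature using error-correcting codes.
SIAM J. Numer. Anal. 2006;44:897--907.

\bibitem{ABI}
Alon N, Babai L, Itai A.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
J. Algorithms 1986;7:567--583.

\end{thebibliography}
\end{document}
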